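# Online hierarchical clustering at the offline approximation ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The best approximation ratio known in polynomial time for Dasgupta's hierarchical clustering cost is $O(\sqrt{\log n})$, and the algorithms that reach it need the whole dataset. We show that the same ratio can be maintained online while the tree changes very little. When $n$ points arrive one at a time with arbitrary similarities, our randomized polynomial-time algorithm holds an expected $O(\sqrt{\log n})$-approximation after every arrival. It relocates $\mathrm{polylog}(n)\cdot\log(2W)$ leaves per point on average, where $W$ is the ratio of the largest to the smallest nonzero similarity. We prove that this number is optimal up to $\mathrm{polylog}(n)$ factors. The upper bound comes from a general theorem that also allows deletions and arbitrary drift. There the algorithm stays within $O(\sqrt{\log n})$ of any given cost budgets, and its relocations are polylogarithmically competitive with those of the best offline sequence of trees meeting the budgets.

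## 1 Introduction

Hierarchical clustering is often applied to data that keep changing. Points arrive and expire, and similarities drift. Meanwhile, other systems depend on the tree that was last reported. One would therefore like an algorithm that is:

- *assumption-free*, working for all similarities and all arrival orders;
- *accurate*, with a guarantee at every moment that matches what is known offline; and
- *stable*, altering the tree only slightly in a typical round.

To our knowledge, no existing method has all three properties. Incremental algorithms such as BIRCH (Zhang et al., 1996) and PERCH (Kobren et al., 2017) have no guarantee against an optimal hierarchy. Rajagopalan et al. (2019) set out to obtain one. Their OTD algorithm earns a $\beta/3$ fraction of the optimal Moseley–Wang revenue on $\beta$-well-separated data, where $\beta\le1$. Their OHAC algorithm restructures the tree to follow an offline method, and its quality is supported by experiments. A random tree also earns a third of the revenue, so it remained open whether a stable online algorithm can compete with good offline ones.

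We show that it can, for the cost of Dasgupta (2016), on which a random tree can be off by a factor $\Omega(n)$. We measure change by the number of *leaf moves*, each of which detaches one point and reinserts it elsewhere. The notation $\tilde O$ hides factors polylogarithmic in $n$. Our contributions are as follows.

1. **Arbitrary change.** Suppose the similarities change arbitrarily over $R$ rounds, and some sequence of trees meets given budgets $B_t$ with $M$ leaf moves. Our algorithm has expected cost $O(\sqrt{\log n})B_t$ in every round and makes $\tilde O(M+n+R/n)$ expected moves (Theorem 2).
2. **Arriving points.** When points arrive one at a time, no budgets are needed. We hold an expected $O(\sqrt{\log n})$-approximation throughout, with $\tilde O(\min\{n\log(2W),\,n+m\})$ expected moves in total, where $m$ is the number of nonzero similarities (Theorem 3). Any better ratio would improve the best known offline algorithm.
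3. **A matching lower bound.** Both terms of this minimum are tight up to polylogarithmic factors. An algorithm that never moves a leaf has ratio $\Omega(n/\log n)$ (Theorem 4).

The input is fixed independently of the algorithm's random choices. The results are theoretical: the running time is a large polynomial, and the hidden power of $\log n$, which is 25 in the first result, is not optimized.

Section 2 gives background. Section 3 presents a tool that follows a changing metric relaxation and rounds it stably. Section 4 builds the clustering algorithm from this tool, and Section 5 treats arriving points. All proofs are in Appendix A.

## 2 Background and related work

### 2.1 Hierarchical clustering: definition

**Definition 1.** A *hierarchy* on a set $V$ of $n\ge2$ points is a rooted binary tree $T$ with leaf set $V$. A *cluster* is the set of leaves below a node, and $T_{uv}$ is the smallest cluster containing $u$ and $v$. A *leaf move* deletes a leaf, suppresses its parent, and reinserts the leaf as the sibling of any node.

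### 2.2 Hierarchical clustering: objectives

**Definition 2 (Dasgupta cost).** For similarities $w_{uv}\ge0$,
$$\mathrm{Cost}(T;w)=\sum_{\{u,v\}}w_{uv}\,|T_{uv}|.$$

The revenue of Moseley and Wang (2017) is $n\sum w_{uv}-\mathrm{Cost}(T;w)$. The two objectives have the same optimal trees, but the revenue admits a $0.585$-approximation (Alon et al., 2020).

### 2.3 Offline hierarchical clustering algorithms

Charikar and Chatziafratis (2017) and Cohen-Addad et al. (2018) approximate the cost within $O(\sqrt{\log n})$, using the work of Arora, Rao and Vazirani (2009), abbreviated ARV. The former also rule out every constant ratio under the Small Set Expansion hypothesis. We use a dyadic version of their semidefinite relaxation.

In this paper, *metric* means a pseudometric with values in $[0,1]$. Let $h=\lceil\log_2n\rceil$, and call the elements of $\mathcal S=\{1,2,4,\dots,2^{h-1}\}$ *levels*. Let $\mathcal X_s(U)$ be the convex set of positive semidefinite $U\times U$ matrices $X$ such that $1-X_{uv}$ is a metric and every row sum is at most $2s$. Such a metric has *negative type*: it is a squared Euclidean distance.

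**Definition 3.** A *fractional hierarchy* is a family of metrics $(x^s)_{s\in\mathcal S}$ with $1-x^s\in\mathcal X_s(V)$. Its cost is
$$\sum_{\{u,v\}}w_{uv}\Big(1+\sum_{s\in\mathcal S}s\,x^s(u,v)\Big).\tag{1}$$

Throughout, $N=n^{C_0}$ for a sufficiently large constant $C_0$, and $L=\lceil\log_2N\rceil=\Theta(\log n)$. We use the ARV theorem in the following form, which builds on Lee (2005) and Chawla et al. (2008).

**Fact 1 (Arora, Lee and Naor, 2008, Theorem 3.1).** There are constants $c,p\in(0,1)$ with the following property. Put $\Delta=c/\sqrt L$. Every negative-type metric $x$ on at most $N$ points has a random subset $A$ such that
$$\Pr[u\in A\text{ and }x(v,A)\ge\Delta]\ge2p\qquad\text{whenever }x(u,v)\ge1/2.$$

Their construction samples $A$ in polynomial time. Take $q=O(L)$ samples, and retry if necessary. By a Chernoff bound we obtain *anchors* $(A^0_a,A^1_a)_{a\le q}$ such that:

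- $x(A^0_a,A^1_a)\ge\Delta$ for every $a$; and
- every pair with $x(u,v)\ge1/2$ has one point in $A_a^0$ and the other in $A_a^1$ for at least $pq$ indices $a$.

### 2.4 The online hierarchical clustering problem

In round $t=1,\dots,R$, the algorithm receives similarities $w_t$ on $V$ and a budget $B_t>0$. It must output a hierarchy $T_t$. An absent point is one whose similarities are all zero. Dropping such points from the output increases neither the cost nor the number of moves.

We compare against fractional solutions that may move over time.

**Definition 4.** A *history* on a set $U$ is a metric $d$ on copies $v_t$, one for each $v\in U$ and each time $t$. Its *slice* $d^{[t]}$ is its restriction to the copies at time $t$. Its *length* is
$$\mathrm{Len}(d)=\sum_v\sum_t d(v_{t-1},v_t).$$
A *schedule* consists of one history $d^s$ on $V$ per level, such that the slices at each time $t$ form a fractional hierarchy of cost at most $B_t$ for $w_t$. Its length is $\sum_s\mathrm{Len}(d^s)$.

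**Lemma 1.** If trees with $\mathrm{Cost}(T_t^*;w_t)\le B_t$ can be maintained with $M$ leaf moves, then the budgets $2B_t$ admit a schedule of length at most $5hM$.

Our work differs from the closest earlier results in the following respects.

1. Streaming algorithms for Dasgupta's cost (Assadi et al., 2022; Agarwal et al., 2022) bound memory rather than change. DynHAC (Yu et al., 2025) maintains approximate average linkage, which has no comparable cost guarantee. Dynamic expander hierarchies (Goranci et al., 2021) are fast, but lose $n^{o(1)}$ factors in cut quality.
2. We take the competitive measure of change from Bhattacharya et al. (2023), who treat packing and covering constraints. Buchbinder et al. (2025) apply it to center-based clustering. The same measure underlies online balanced partitioning (Avin et al., 2020; Räcke et al., 2023). Räcke et al. (2022) solve the offline version of that problem by rounding a metric relaxation.
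3. Dorkofikis and Probst Gutenberg (2026) show that random-shift partitions are stable when distances change monotonically. The distances in our relaxations move in both directions.

## 3 Online metric tracking (OMT)

Our first algorithm works on a ground set $U$ of size $k$, for at most $(N-2)/k$ steps. It has two modes, each with a parameter $r$.

- In *free mode*, $r=1/(16L)$.
- In *terminal mode*, $r=1/8$. Histories and slices contain two extra fixed points $z_0,z_1$ at distance 1.

Step $t$ reveals a polytope $\mathcal K_t$ of slices, given by explicit inequalities, and a loss $f_t(x)=\sum a_{uv}x(u,v)$ with $a_{uv}\ge0$. A history is *feasible* if $d^{[\tau]}\in\mathcal K_\tau$ for every $\tau$, and we assume that one exists. Put $J=2L+1$ and $\Lambda=5J^2$. For histories on times $1,\dots,t$, define
$$C_t(d)=\sum_{\tau\le t}f_\tau(d^{[\tau]})+\Lambda\,\mathrm{Len}(d),\qquad \mathrm{Off}_t=\min_{d\text{ feasible}}C_t(d).$$

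### 3.1 The OMT algorithm

OMT re-optimizes the whole history in each step, as a work function algorithm does (Koutsoupias and Papadimitriou, 1995), but adds a regularizer. This bounds only the *squared* movement of the solution. Many tiny movements could still make a direct rounding change very often.

OMT therefore writes each distance as a telescoping sum over scales and updates each summand lazily. The regularizer is designed to pay for exactly these updates. Labels are drawn by the random shifts of Miller et al. (2013). The tolerance to errors across scales resembles blurry ball growing (Becker et al., 2020), and the regularizer is a smooth relative of the logarithmic ball sizes of Fakcharoenphol et al. (2003).

**Scales.** Let $\eta=1/(12J)$ and $r_j=2^{j-J}r$ for $1\le j\le J$, so that $r_1\le N^{-2}$. Let $P_t$ be the point set of a history at time $t$. The *candidates* at scale $j$ are all points of $P_t$, with one exception: in terminal mode, the only candidates at scale $J$ are $z_0$ and $z_1$.

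**Regularizer.** A *term* is a triple $\alpha=(v,i,j)$ with $v\in U$ and $1\le i\le j\le J$. An *outcome* $\omega$ of this term picks a candidate $\omega_l$ at each scale $l\in\{i-1,i,j\}\setminus\{0\}$. At time $t$, the symbol $\omega_0$ means $v_t$. Define
$$E(\omega)=\sum_l\frac{d(v_t,\omega_l)}{r_l},\qquad\delta(\omega)=d(\omega_{i-1},\omega_j)-d(\omega_i,\omega_j),$$
$$Z_\alpha(d)=\sum_\omega\sum_{\sigma\in\{0,1\}}\exp\Big(-E(\omega)+\frac{\sigma\,\delta(\omega)}{Lr_i}\Big),\qquad\Phi_t(d)=\sum_{\alpha=(v,i,j)}r_i\big(8+\ln Z_\alpha(d)\big).$$
The exponents are linear in $d$, so $G_t=C_t+\Phi_t$ is convex.

**Update.** Fix independent rate-one exponential variables $\xi_{j,c}$, one for each scale and point. Step $t$ has three parts.

(i) Find a feasible $d_t$ such that $\langle\nabla G_t(d_t),d-d_t\rangle\ge-1/N$ for all feasible $d$. Let $x_t$ be its last slice.

(ii) Maintain a table of entries $\hat\delta^i_t(a,b,c)$ for $i\le J$ and $a,b,c\in P_t$. For $i=1$, the index $a$ instead ranges over $U$ and stands for the current copy $a_t$. The *true value* of an entry is $d_t(a,c)-d_t(b,c)$. Write the true value when the entry is created. Rewrite it only when the stored value is wrong by more than $\eta r_i$.

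(iii) For each $v\in U$, put $c_0=v$. For $j=1,\dots,J$, let the *center* $c_j$ be the candidate $c$ that minimizes $\xi_{j,c}\exp(\hat d^j_t(v,c)/r_j)$, where
$$\hat d^j_t(v,c)=\sum_{i<j}\hat\delta^i_t(c_{i-1},c_i,c)+\hat\delta_t^j(c_{j-1},c,c).\tag{2}$$
The *label* of $v$ is $c_J$.

The Hessian of $G_t$ is polynomially bounded in $N$. Hence the Frank–Wolfe method performs (i) with polynomially many linear programs (Jaggi, 2013). We treat elementary functions and the sampling of exponentials as unit-cost operations.

### 3.2 Guarantee for OMT

**Theorem 1.** The slices $x_t\in\mathcal K_t$ are deterministic, and the following hold for every $t$.

(a) $\sum_{\tau\le t}f_\tau(x_\tau)\le\mathrm{Off}_t+5kL$.

(b) At step $t$, points $u,v$ have different labels with probability at most $2(x_t(u,v)+N^{-2})/r$.

(c) In free mode, with probability at least $1-2N^{-2}$, all pairs with equal labels have $x_t(u,v)\le1/2$. In terminal mode, a point with $x_t(v,z_i)\le1/4$ has label $z_i$ with probability at least $0.95$.

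(d) The expected number of label changes up to step $t$ is $O(L^7/r)(\mathrm{Off}_t+kL)$.

In terminal mode, parts (a) and (b) lose only a constant factor in the loss. This is what lets us keep the offline ratio.

## 4 Online ARV clustering (OARV)

Free mode produces small clusters, but loses a factor $\log n$. We use it only to confine points to clusters somewhat larger than the target size, where this loss is affordable. Inside those clusters, we run terminal mode between ARV anchors.

### 4.1 The splitter

Let $K$ be the power of two in $[L,2L)$. A *splitter* at level $s$ has a ground set $U$ of $k=8Ks$ *slots*. In each step it receives a loss whose coefficients sum to at most 1, and it assigns a short random word to every slot. Its parameters are
$$\varepsilon=\frac p{16},\quad\Theta=\frac{8kL}{\Delta},\quad\Lambda'=\max\Big\{\Lambda,\frac{2\Theta}{\varepsilon s}\Big\},\quad\Gamma=2\Delta\Theta\Big(\frac{4k}{\varepsilon s\Delta}\Big)^2,\quad e^*=\Big\lceil\frac{8\Gamma L}{\Delta\Theta}\Big\rceil,$$
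together with a constant integer $b$ such that $(1-p/5)^b\le1/4$. Thus $\Lambda'=O(L^{2.5})$ and $e^*=O(L^4)$.

Steps are grouped into *epochs*, and every $e^*$ epochs form a *block*. Each block starts afresh. For a completed epoch $e$ and $X\in\mathcal X_s(U)$, define
$$V_e(X)=\min_d\ \big(\mathrm{loss}(d)+\Lambda'\mathrm{Len}(d)\big).$$
Here $d$ ranges over all histories on $U$ that consist of an initial slice $1-X$ followed by one unconstrained slice per step of the epoch. The quantity $\mathrm{loss}(d)$ is the sum of the losses of those steps. The function $V_e$ is convex, since $X$ enters the constraints of this linear program linearly.

We regularize by matrix entropy, which Arora and Kale (2007) also combine with ARV. Let $\Psi(X)=\ln k+\mathrm{tr}\big(\frac Xk\ln\frac Xk\big)\in[0,L]$, and put
$$H_e=V_1+\dots+V_e+\Gamma\Psi.$$
Epoch $e$ of a block runs as follows.

1. Use the ellipsoid method to find $X\in\mathcal X_s(U)$ that minimizes $H_{e-1}$ to within an additive 1. Compute anchors for $1-X$.
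2. Start $q$ copies of OMT in terminal mode, and pass every loss to each. The polytope of copy $a$ is always
$$\sum_{v\in A_a^0}x(v,z_0)+\sum_{v\in A^1_a}x(v,z_1)\le\varepsilon s.\tag{3}$$
3. Draw $b$ independent uniform indices $a\le q$, each with its own fresh variables $\xi$. The *word* of a slot consists of the $b$ resulting labels.
4. End the epoch after the first step at which some copy has $\mathrm{Off}>\Theta$.

Let $\bar x$ be the average of the $q$ current slices. The *fractional loss* of a step with loss $f$ is $f(\bar x)$, evaluated after the update. Neither $\bar x$ nor the epoch boundaries depend on the randomness in item 3.

**Lemma 2.** For any losses and any valid anchors, the following hold over the randomness in item 3.

(a) An epoch has total fractional loss at most $2\Theta$. It causes $O(L^7\Theta)$ expected word changes, including those at its start.

(b) At each step, slots $u,v$ have different words with probability $O(\bar x(u,v)+N^{-2})$. Moreover, for each $u$, all but at most $5s$ slots share the word of $u$ with probability at most $1/4$.

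(c) Consider a completed block. Let $d$ be any history over its steps, preceded by an initial slice $1-X^*$ with $X^*\in\mathcal X_s(U)$. Then
$$e^*\Theta\le\frac8\Delta\big(\mathrm{loss}(d)+e^*\Lambda'\mathrm{Len}(d)\big).$$

The idea behind (c) is that an epoch ends for one of two reasons. Either the relaxation itself pays $\Omega(\Delta\Theta)$, or it brings a large matching of anchor pairs closer together. The second event uses up entropy, which is limited.

### 4.2 The OARV algorithm

OARV restarts every $n^2$ rounds. Between restarts, round $t$ has four parts.

**1. Coarse labels.** Advance one copy of OMT in free mode on $V\times\mathcal S$, with zero loss. Write $x^s$ for the restriction of a slice to $V\times\{s\}$. The polytope requires that (1) be at most $B_t$, and that $\sum_u(1-x^s(u,v))\le2s$ for all $v$ and $s$.

If more than $4s$ points share a label at some level $s$, give every point a private label in this round. The *coarse label* of $v$ at level $s$ is the label of $(v,Ks)$ if $4Ks<n$, and is a constant otherwise. The points with a given coarse label at level $s$ form a *class*. It has at most $4Ks$ members.

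**2. Splitters.** Each level $s$ and coarse label has a list, initially empty. Append those members of the class that are not yet listed. If the list now has more than $8Ks$ points, discard its splitter and reset the list to the current class. If the list has more than $s$ points and no splitter, start one. Positions in the list are the slots of the splitter.

**3. Repetition.** In one *step*, give every splitter the loss with coefficient $s\,w_t(u,v)/(nB_t)$ on each pair of current members of its class. Repeat until a step occurs whose fractional losses, summed over all splitters, are at most $32/(n\Delta)$.

**4. Tree.** The *name* of $v$ at level $s$ is its coarse label followed by the word of its slot. A fixed word is used if its class has no splitter. Concatenate the names from the largest level to the smallest, and append an identifier of $v$, all in fixed-length binary. Output the compressed binary trie of these strings.

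### 4.3 Guarantee for OARV

**Theorem 2.** Suppose the budgets admit a schedule of length $M^*$. Then OARV takes expected polynomial time per round and satisfies
$$\mathbb E\,\mathrm{Cost}(T_t;w_t)\le O(\sqrt{\log n})\,B_t\qquad\text{for every }t.$$
Its expected number of leaf moves is $O(\log^{24}n)(M^*+n+R/n)$.

In particular, suppose some sequence of trees meets the budgets with $M$ moves. Then OARV, run with budgets $2B_t$, has the same cost guarantee and makes $\tilde O(M+n+R/n)$ expected moves.

## 5 Points arriving one at a time

We now turn to the setting of Rajagopalan et al. (2019). In round $t$, the $t$-th point arrives together with its similarities to the earlier points. Let $\mathrm{OPT}_t$ be the optimal cost at that time. Inserting the new leaf does not count as a move. We assume that $n$ is known; restarting whenever the number of points doubles removes this assumption.

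**Theorem 3.** There is a randomized online algorithm, with expected polynomial time per arrival, such that
$$\mathbb E\,\mathrm{Cost}(T_t;w_t)\le O(\sqrt{\log n})\,\mathrm{OPT}_t\qquad\text{for every }t.$$
Its expected total number of leaf moves is $\tilde O(\min\{n\log(2W),\,n+m\})$.

Thus polylogarithmically many moves per point suffice whenever $W$ is polynomial or the similarity graph is sparse. The next theorem holds even with unlimited computation.

**Theorem 4.** There is a constant $C$ such that the following holds for $1\le\rho\le n/(C\log n)$ and $W\ge1$. Suppose an online algorithm always has expected cost at most $\rho\,\mathrm{OPT}_t$. Then on some input with similarity ratio at most $W$, it makes $\Omega(m)$ expected moves, where
$$m=\Omega\Big(\frac n\rho\,\min\Big\{n,\ 1+\frac{\log W}{\log(2\rho)}\Big\}\Big).$$

## 6 Conclusion

A hierarchy with the best known offline guarantee for Dasgupta's cost can be maintained online, without any assumption on the data. The number of relocated points is optimal up to polylogarithmic factors. It remains open whether this is possible with near-linear total running time, or against inputs that adapt to the algorithm's output.

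## Appendix A: Proofs of results in main body

### A.1 Proof of Lemma 1

Fix a level $s$ and an integer $\theta\in[s,2s-1]$. Partition each tree into its maximal clusters of size at most $\theta$, and give the parts distinct colors. Points $u,v$ share a color exactly when $|T_{uv}|\le\theta$.

Deleting a leaf $y$ changes the partition of the other points only if $y$ has an ancestor with exactly $\theta+1$ leaves. In that case the parts of this ancestor's two children merge, and we recolor the child that does not contain $y$. Inserting $y$ reverses this operation, and we give that child a fresh color.

As $\theta$ varies, these children are disjoint and lie within one cluster of size at most $2s$. So a deletion or insertion recolors at most 2 other points on average over $\theta$. A move, including the recoloring of $y$, recolors at most 5.

Choose $\theta$ with at most $5M$ recolorings in total. Let $d^s$ be 0 between copies of the same color and 1 otherwise. Its slices satisfy $1-x^s\in\mathcal X_s(V)$. If $x^s(u,v)=1$, then $s<|T_{uv}|$. Hence $1+\sum_ss\,x^s(u,v)\le2|T_{uv}|$. ∎

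### A.2 Proof of Theorem 1

**Preliminaries.** Fix a term $\alpha=(v,i,j)$. The triangle inequality gives
$$|\delta(\omega)|\le d(\omega_{i-1},\omega_i)\le r_iE(\omega).\tag{4}$$
So all exponents in $Z_\alpha$ are nonpositive. Some outcome has $E\le8$: take $v_t$ at every scale, except for a terminal where one is required. Writing $Z^0=\sum_\omega e^{-E(\omega)}$, we get
$$e^{-8}\le Z^0\le Z_\alpha\le2N^3.\tag{5}$$
Since $\sum_{1\le i\le j\le J}r_i\le4r\le1/2$, it follows that $0\le\Phi_t\le4kL$.

A subscript $t$ will denote evaluation at $d_t$. Let $\pi^\alpha_t(\omega,\sigma)$ be the probability distribution proportional to the summands of $Z_\alpha(d_t)$. Let $p^l_t(c)\propto\exp(-d_t(v_t,c)/r_l)$ on the candidates at scale $l$, and let $p_t(\omega)=\prod_lp_t^l(\omega_l)=e^{-E_t(\omega)}/Z^0$. Objects that do not yet exist have probability zero.

By (4), Hölder's inequality and (5),
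$$Z_\alpha-Z^0\le\sum_\omega e^{-(1-1/L)E(\omega)}\le(Z^0)^{1-1/L}N^{3/L}=O(Z^0).$$
Therefore
$$\pi^\alpha_t(\omega,0)\le p_t(\omega)\le O(1)\,\pi^\alpha_t(\omega,0).\tag{6}$$

**Step 1: a potential.** Put $g_t=G_t(d_t)+t/N$. We claim that for all $t<t'$,
$$f_{t'}(x_{t'})+\sum_\alpha r_i\,\mathrm{KL}(\pi_t^\alpha\,\|\,\pi^\alpha_{t'})\le g_{t'}-g_t.\tag{7}$$

Let $\bar d$ be the restriction of $d_{t'}$ to $P_t$, which is feasible at time $t$. Let $y_v=d_{t'}(v_t,v_{t'})$. Replacing $v_t$ by $v_{t'}$ as the current copy changes each exponent by at most $5y_v/r_i$. Also, the gradient of $\ln Z_\alpha$ is the expected gradient of the exponent. Expanding the divergence therefore gives
$$\mathrm{KL}(\pi_t^\alpha\|\pi_{t'}^\alpha)\le\ln Z_\alpha(d_{t'})-\ln Z_\alpha(d_t)-\langle\nabla\ln Z_\alpha(d_t),\bar d-d_t\rangle+5y_v/r_i.$$

Multiply by $r_i$ and sum over $\alpha$. Since $C_t$ is linear, the choice of $d_t$ implies
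$$-\langle\nabla\Phi_t(d_t),\bar d-d_t\rangle\le C_t(\bar d)-C_t(d_t)+1/N.$$
By the triangle inequality,
$$C_t(\bar d)+\Lambda\sum_vy_v+f_{t'}(x_{t'})\le C_{t'}(d_{t'}).$$
Together these prove (7).

Convexity gives $G_t(d_t)\le\min G_t+1/N$, so $g_t\le\mathrm{Off}_t+5kL$. Moreover $f_1(x_1)\le g_1$. Summing (7) over consecutive steps proves (a).

From now on, fix the last step under consideration, and let $g$ be its value of $\mathrm{Off}+5kL$.

**Step 2: the tables change little.** Let $\hat\delta_t(\omega)=\hat\delta^i_t(\omega_{i-1},\omega_i,\omega_j)$ be the entry whose true value is $\delta_t(\omega)$. We claim that
$$\mathcal R:=\sum_\alpha\sum_{t\ge2}\sum_\omega\pi^\alpha_{t-1}(\omega,0)\,|\hat\delta_t(\omega)-\hat\delta_{t-1}(\omega)|=O(L^7g),\tag{8}$$
where $\omega$ ranges over the outcomes that exist at time $t-1$.

Only rewrites contribute. Call a rewrite at time $t$ *typical* if $E_{t-1}(\omega)\le6L$. For each $\alpha$ and $t$, the atypical outcomes have total weight at most $e^8N^3e^{-6L}=O(N^{-5})$. Entries lie in $[-1,1]$, so these outcomes contribute $O(1)$ in all.

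For a typical rewrite, put $a=\pi_{t-1}^\alpha(\omega,0)$ and $a'=\pi^\alpha_t(\omega,0)$. By (4), the entry changes by at most $r_i(E_t(\omega)+6L+1)$. By (5), we have $E_t(\omega)\le\ln(1/a')+8$ and $\ln(1/a)=O(L)$. So the rewrite contributes at most
$$r_i\big(a\ln(a/a')-a+a'\big)+O(L)\,r_i\,a.$$
The expression in parentheses is nonnegative. Its sum over all $(\omega,\sigma)$ is $\mathrm{KL}(\pi^\alpha_{t-1}\|\pi^\alpha_t)$, so by (7) these parts total at most $g$. It remains to show that the quantities $r_ia$ sum to $O(L^6g)$.

Consider the planar vector
$$\zeta_t(\omega)=\Big(\sqrt{\pi^\alpha_t(\omega,0)},\sqrt{\pi^\alpha_t(\omega,1)}\Big).$$
Its angle is $\arctan e^{\theta_t}$, where $\theta_t=\delta_t(\omega)/(2Lr_i)$. At a typical rewrite, $|\theta_{t-1}|\le3$.

Let $t_0$ be the time of the previous write to this entry. Then $|\theta_t-\theta_{t_0}|>\eta/(2L)$. Hence some $\tau\in\{t_0,t\}$ has $|\theta_\tau-\theta_{t-1}|\ge\eta/(4L)$. The function $\arctan e^\theta$ is increasing, and its derivative is bounded below on $[-4,4]$. The angles at $\tau$ and $t-1$ thus differ by $\Omega(L^{-2})$, and
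$$a\le O(L^4)\,\|\zeta_\tau(\omega)-\zeta_{t-1}(\omega)\|^2.$$

For fixed $\omega$, the time intervals between $\tau$ and $t-1$ that arise from different rewrites have disjoint interiors. As in the Rademacher–Menshov inequality, cut each into at most $2L$ dyadic intervals and apply Cauchy–Schwarz. This gives
$$\sum_{\text{typical rewrites of }\omega}a\le O(L^5)\sum_{[t,t']\text{ dyadic}}\|\zeta_{t'}(\omega)-\zeta_t(\omega)\|^2.$$

The squared Hellinger distance $\sum_\omega\|\zeta_{t'}(\omega)-\zeta_t(\omega)\|^2$ is at most $\mathrm{KL}(\pi^\alpha_t\|\pi^\alpha_{t'})$. Multiply by $r_i$ and sum over $\omega$ and $\alpha$. By (7), each of the at most $L$ dyadic lengths contributes at most $g$ to the sum on the right. This proves (8).

**Step 3: the distribution of the labels.** The true values in (2) telescope to $d_t(v_t,c)$. Thus $\hat d^j_t(v,c)$ equals $d_t(v_t,c)$ plus the errors of $j$ entries, and these total at most $2\eta r_j$. Given the variables $\xi$ at scales below $j$, the center $c_j$ equals $c$ with probability proportional to $\exp(-\hat d^j_t(v,c)/r_j)$. Hence
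$$\Pr[c_j=c\mid\xi_{<j}]\le e^{4\eta}p_t^j(c).\tag{9}$$

In free mode, (9) gives $\Pr[d_t(v_t,c_J)>1/4]\le2Ne^{-4L}\le2N^{-3}$, and we take a union bound over $v$. In terminal mode, $x_t(v,z_i)\le1/4$ implies $x_t(v,z_{1-i})\ge3/4$. The wrong label then has probability at most $2e^{-4}<0.05$. This proves (c).

Next we recall a standard coupling bound. Let $\gamma,\gamma'$ be nonzero, nonnegative weight vectors. For each, choose the $c$ that minimizes $\xi_c$ divided by its weight. Both choices equal $c$ whenever
$$\xi_c/\min(\gamma_c,\gamma'_c)<\xi_{c'}/\max(\gamma_{c'},\gamma'_{c'})\qquad\text{for all }c'\ne c.$$
This event has probability at least $\min(\gamma_c,\gamma_c')/\sum_{c'}\max(\gamma_{c'},\gamma'_{c'})$. Consequently,
$$\Pr[\text{the choices differ}]\le\sum_c\mu(c)\min\{1,|\ln\gamma_c-\ln\gamma_c'|\},\tag{10}$$
where $\mu\propto\max(\gamma,\gamma')$ is a probability vector. Pointwise, $\mu$ is at most the sum of the two normalized weight vectors.

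Now compare $u$ and $v$ at time $t$. The $i$-th errors in (2) cancel if both points use the same entry. The difference in $c_0$ accounts for at most $2\eta r_1$. A difference in $c_l$, for $1\le l<j$, accounts for at most $2\eta(r_l+r_{l+1})=6\eta r_l$.

Let $\beta_j$ be the probability that their centers at scale $j$ differ. By (10),
$$r_j\beta_j\le x_t(u,v)+2\eta r_1+6\eta\sum_{l<j}r_l\beta_l.$$
Since $6\eta J=1/2$, induction gives $r_j\beta_j\le2(x_t(u,v)+N^{-2})$. Taking $j=J$ proves (b).

**Step 4: changes of labels.** Fix $v$, $j$ and $t\ge2$, and condition on $\xi_{<j}$. For a candidate $c$ that exists at time $t-1$, pass from $\hat d^j_{t-1}(v,c)$ to $\hat d^j_t(v,c)$ in two stages.

1. Update the tables but keep the old centers. The sum (2) changes by at most $\kappa(c)$, the total absolute change of its $j$ entries.
2. Replace the old centers by the new ones. The true values telescope to $d_t(v_t,c)$ both before and after. So this changes the sum by at most $6\eta\sum_{l<j}r_l\mathbf 1[c_l\text{ changes}]$.

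For a new candidate, set $\kappa(c)=\infty$. By (9) and (10), the conditional probability that $c_j$ changes is at most
$$\frac{6\eta}{r_j}\sum_{l<j}r_l\mathbf 1[c_l\text{ changes}]+2\sum_c\big(p_{t-1}^j(c)+p^j_t(c)\big)\min\{1,\kappa(c)/r_j\}.$$

Apply (6) to the term $\alpha=(v,j,j)$, together with $a'\le2a+2(\sqrt{a'}-\sqrt a)^2$. This yields
$$p_t^j(c)\le O(1)\Big(p^j_{t-1}(c)+\sum_{\omega:\,\omega_j=c}\|\zeta_t(\omega)-\zeta_{t-1}(\omega)\|^2\Big).$$
The sum over $c$ above is therefore at most
$$O(1/r_j)\sum_{c\text{ old}}p^j_{t-1}(c)\,\kappa(c)+O\big(\mathrm{KL}(\pi_{t-1}^\alpha\|\pi_t^\alpha)\big).$$

By (9), the joint law of the old centers $c_1,\dots,c_{j-1}$ is pointwise at most $e^{4\eta J}<2$ times $\prod_lp^l_{t-1}$. So by (6), the expectation of $\sum_{c\text{ old}}p_{t-1}^j(c)\kappa(c)$, summed over $v$ and $t$, is $O(\mathcal R)$.

Let $m_j$ be the expected total number of changes of centers at scale $j$. Using (7) for the divergences, we obtain
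$$r_jm_j\le6\eta\sum_{l<j}r_lm_l+O(\mathcal R+g).$$
Induction and (8) give $r_Jm_J=O(L^7g)$, which is (d). ∎

### A.3 Proof of Lemma 2

**(a)** Repeating the last slice extends a feasible history at a cost of at most 1. So every copy has $\mathrm{Off}\le\Theta+1$ throughout the epoch. Both claims now follow from Theorem 1(a) and (d), because $\Theta\ge8kL$.

**(b)** The first claim follows from Theorem 1(b) and a union bound over the $b$ labels.

For the second, call $v$ *loose* for $a$ if $v\in A^i_a$ and the slice of copy $a$ has $x(v,z_i)>1/4$. By (3), at most $4\varepsilon s=ps/4$ slots are loose for each $a$. Call $v$ *bad* if it is loose for more than $pq/4$ indices, and *good* otherwise. At most $s$ slots are bad.

Let $\nu(u,v)$ be the probability that the first letters of the two words differ. This is a metric. Suppose $v,v'$ are good and $X_{vv'}\le1/2$. Then at least $pq/2$ indices place them in opposite anchors with neither loose. Theorem 1(c) gives $\nu(v,v')\ge0.45p$.

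It follows that any two good slots within $\nu$-distance $p/5$ of $u$ have $X_{vv'}>1/2$. Row sums are at most $2s$, so there are at most $4s$ such slots. Every other good slot shares the word of $u$ with probability at most $(1-p/5)^b\le1/4$.

**(c)** Fix an epoch $e$. Let $X$ be the matrix chosen at its start, and let $\bar X$ minimize $H_e$. Put $\tau=\|\bar X-X\|_1/k$, where $\|\cdot\|_1$ is the trace norm. The quantum Pinsker inequality gives
$$\Psi\big(\tfrac{X+\bar X}2\big)\le\tfrac12\big(\Psi(X)+\Psi(\bar X)\big)-\tau^2/8.$$
Evaluate $H_{e-1}$ at this midpoint, and use $H_{e-1}(X)\le\min H_{e-1}+1$. We get
$$\min H_e\ge\min H_{e-1}-1+\Gamma\tau^2/4+V_e(\bar X).\tag{11}$$

We claim that $\Gamma\tau^2/4+V_e(\bar X)\ge\Delta\Theta/2$. Suppose not. Then $\tau\le\varepsilon s\Delta/(4k)$, by the choice of $\Gamma$.

Let $(A^0,A^1)$ be the anchors of a copy that ended the epoch. Take a maximal matching $\mathcal M$ among the pairs of $A^0\times A^1$ with $1-\bar X_{uv}<\Delta/2$. Each such pair has $\bar X_{uv}-X_{uv}\ge\Delta/2$. The adjacency matrix of a matching has operator norm at most 1, so $|\mathcal M|\Delta\le k\tau$. The set $Y$ of matched slots therefore has size at most $\varepsilon s/2$. By maximality, $A^0\setminus Y$ and $A^1\setminus Y$ are at distance at least $\Delta/2$ in $1-\bar X$.

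Let $\bar d$ attain $V_e(\bar X)<\Delta\Theta/2$. Let $S$ consist of the copies of $A^0\setminus Y$ in its initial slice. Define
$$\varphi(y)=\min\{1,\ (2/\Delta)\,\bar d(y,S)\},\qquad\varphi(z_0)=0,\quad\varphi(z_1)=1,$$
where the distance to an empty set is infinite. Consider the history $|\varphi(y)-\varphi(y')|$ on the steps of the epoch.

At each step, the left side of (3) is at most
$$|Y|+(2/\Delta)\,\mathrm{Len}(\bar d)\le\varepsilon s/2+\Theta/\Lambda'\le\varepsilon s,$$
so this history is feasible. Since $\Lambda\le\Lambda'$, it shows that $\mathrm{Off}\le(2/\Delta)V_e(\bar X)<\Theta$. This contradicts the end of the epoch and proves the claim.

Since $\Delta\Theta\ge4$, inequality (11) shows that each epoch raises the minimum by at least $\Delta\Theta/4$. On the other hand, restrict the given history $d$ to its initial slice and the steps of one epoch. By the triangle inequality, this restriction has length at most $\mathrm{Len}(d)$. Hence
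$$e^*\Delta\Theta/4\le H_{e^*}(X^*)\le\mathrm{loss}(d)+e^*\Lambda'\mathrm{Len}(d)+\Gamma L.$$
Finally, $\Gamma L\le e^*\Delta\Theta/8$, and (c) follows. ∎

### A.4 Proof of Theorem 2

There are at most $1+R/n^2$ periods between restarts. It suffices to prove the cost bound, and a bound of $O(L^{24})(M^*+n)$ expected moves, for one period. Here $M^*$ denotes the length of the schedule within that period.

Formula (1) shows that $\sum w_t(u,v)\le B_t$. So the coefficients of every loss given to a splitter sum to at most $s/n\le1$, as required.

**Coarse labels.** Place the histories $d^s$ of the schedule at mutual distance 1. This gives a feasible history for the free-mode OMT, so $\mathrm{Off}\le\Lambda M^*$. A set of diameter at most $1/2$ in $x^s$ has at most $4s$ points. By Theorem 1(c), private labels are therefore used with probability at most $2N^{-2}$ per round.

Call it an *entrance* when a point belongs to a class to which it did not belong in the previous round. All memberships in the first round count as entrances. Let $Q$ be their total number over all levels. Theorem 1(d) gives
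$$\mathbb E\,Q=O(L^{10})(M^*+n).$$

At level $s$, the first splitter of a list needs more than $s$ entrances. Each reset needs more than $4Ks$ entrances since the previous reset. Hence the sizes $k$ of all splitters ever started sum to at most $16KQ$.

**Counting epochs.** Condition on the coarse labels and the anchors. This fixes all losses, slices and epochs.

Consider a completed block of a splitter at level $s$, starting in round $t_0$. We build a history for Lemma 2(c) by placing each slot at a point of $d^s$, as follows.

- A slot that is assigned to a point $v$ by the end of the block starts at $v_{t_0}$.
- During round $t$, it is placed at $v_t$ if $v$ is in the class. Otherwise it stays where it was.
- Each unassigned slot stays at a private point, at distance 1 from everything else.

Different slots hold different points, so the initial slice has the form $1-X^*$ with $X^*\in\mathcal X_s(U)$.

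A slot travels at most 1 at an entrance. It travels $d^s(v_{t-1},v_t)$ when $v$ remains in the class, and otherwise does not move. The classes at one level are disjoint. So all these histories together have length at most $M^*+Q$, and their combined loss in any one step is at most $1/n$.

Call a step *failed* if its total fractional loss exceeds $32/(n\Delta)$. Let $F$ be the number of failed steps, so that there are at most $n^2+F$ steps. Let $\mathcal E$ be the sum of $\Theta$ over all epochs of all splitters.

Apply Lemma 2(c) to the completed blocks, noting that $e^*\Lambda'/\Delta=O(L^7)$. Each splitter has at most one incomplete block, which contributes at most $e^*\Theta=O(L^{5.5}k)$. Thus
$$\mathcal E\le\frac{8(n^2+F)}{n\Delta}+O(L^7)(M^*+Q).$$
Lemma 2(a) gives $32F/(n\Delta)\le2\mathcal E$. So the term involving $F$ is at most $\mathcal E/2$, and
$$\mathcal E=O(L^7)(M^*+Q+n).\tag{12}$$

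This argument applies to every prefix of the execution. We always have $M^*,Q\le hn^3$, so a period has $O(n^4L^8)$ steps. For large enough $C_0$, no copy of OMT reaches its step limit. In particular, the repetition terminates and the expected running time is polynomial.

**Moves.** Changing the string of one point changes the trie by at most one leaf move. A name changes only through an entrance, the start or end of a splitter, or a word change. By Lemma 2(a) and (12), the expected number of moves is
$$O\big(K\,\mathbb EQ+L^7\,\mathbb E\mathcal E\big)=O(L^{24})(M^*+n).$$

**Cost.** Fix a round, and keep the same conditioning. Names at different levels are then independent.

Fix a point $u$. At each level $s$ there is a set $Y_s$ of at most $5s$ points such that any point outside it shares the name of $u$ with probability at most $1/4$. This follows from Lemma 2(b) if the class of $u$ has a splitter. Otherwise the class has at most $s$ points. Put $Y_{2^h}=V$.

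Let $D_s$ be the number of points that share the names of $u$ at all levels above $s$. Group the points by the least $i\ge1$ for which they lie in $Y_{2^is}$. This gives
$$\mathbb E\,D_s\le\sum_{i\ge1}5\cdot2^is\cdot4^{-(i-1)}=20s.$$
The same bound holds for $s=1/2$, where agreement at all levels is required.

If $s$ is the largest level at which the names of $u$ and $v$ differ, then $|T_{uv}|\le D_s$. If their names never differ, then $|T_{uv}|\le D_{1/2}$. By independence,
$$\mathbb E|T_{uv}|\le10+20\sum_ss\,\Pr[\text{the names of }u,v\text{ differ at level }s].$$

Multiply by $w_t(u,v)$, sum over pairs, and remove the conditioning. The constant term contributes $O(B_t)$. Names can differ in two ways.

- *The coarse labels differ.* This requires $4Ks<n$. By Theorem 1(b), it has probability $O(L)(x^{Ks}(u,v)+N^{-2})$. Since $sL\le Ks$, the budget constraint bounds the total contribution by $O(B_t)$.
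- *The words differ within a class.* By Lemma 2(b), the total contribution is $O(B_t)$ plus $O(nB_t)$ times the total fractional loss of the round's last step. That loss is at most $32/(n\Delta)$.

The expected cost is therefore $O(B_t/\Delta)=O(\sqrt{\log n})B_t$. The last assertion of the theorem follows from Lemma 1. ∎

### A.5 Proof of Theorem 3

Any tree is optimal until the first nonzero similarity appears, so we start there. Let $\mathrm{SDP}_t$ be the least cost of a fractional hierarchy for $w_t$. It is nondecreasing in $t$, and Lemma 1 gives $\mathrm{SDP}_t\le2\,\mathrm{OPT}_t$.

Compute nondecreasing powers of two $B'_t\in[\mathrm{SDP}_t,4\,\mathrm{SDP}_t]$, and run OARV with $B_t=2B'_t$. Since $R\le n$, Theorem 2 reduces the claim to finding a short schedule.

A *phase* is a maximal run of rounds with the same value $B'$. There are $O(\log(nW))$ phases. Call a point *heavy* in a phase if, in the phase's last round, it has a similarity larger than $B'/n^3$.

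Throughout the phase, place the heavy points as in an optimal fractional hierarchy for that last round. Place each other point $v$ at a private location, the same in all phases, at distance 1 from everything else. Copies that are heavy in different phases are also at distance 1.

Every slice is a fractional hierarchy. In any round of the phase, pairs of heavy points cost at most $B'$. The other pairs cost at most $(n^2/2)(B'/n^3)(2n)=B'$. So this is a schedule.

Its length is at most $2h$ times the number of pairs (phase, heavy point). That number is $O(n\log(nW))$. It is also $O(m\log n)$, because a similarity $w$ makes its endpoints heavy only when $w\le B'<n^3w$. ∎

### A.6 Proof of Theorem 4

Let $n_0=\lfloor n/2\rfloor$ and $a=\lfloor n_0/(13\cdot2^8\rho)\rfloor$. For large $C$, we have $a\ge\log_2(8n)$. Put $D=\lceil2n/a\rceil=O(\rho)$.

First present $n_0$ base points with no similarities. Then present hubs $i=0,1,\dots$ for as long as $D^i\le W$ and $i<n_0$. Hub $i$ has similarity $D^i$ to each point of an independent, uniformly random set $S_i$ of $a$ base points. Pad the input with isolated points. The number $m$ of nonzero similarities is $a$ times the number of hubs, as the theorem requires.

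When hub $i$ arrives, making $S_i$ together with the hub a cluster shows that
$$\mathrm{OPT}\le D^ia(a+1)+2D^{i-1}an\le3D^ia^2.$$
By Markov's inequality, the algorithm's cost is at most $6\rho D^ia^2$ with probability at least $1/2$. In that case some ancestor of the hub has at most $12\rho a$ leaves and contains at least $a/2$ points of $S_i$.

Suppose also that fewer than $a/4$ moves were made in this round. The old and new trees agree on the unmoved old points. So the old tree has a cluster of size at most $13\rho a$ that contains at least $a/4$ points of $S_i$.

The old tree is independent of $S_i$ and has fewer than $2n$ clusters. The probability that it has such a cluster is at most
$$2n\cdot2^a\,(13\rho a/n_0)^{a/4}\le2n\cdot2^{-a}\le1/4.$$

Hence each hub forces at least $a/4$ moves with probability at least $1/4$. The expected total is at least $m/16$, and some fixed input attains this bound. ∎
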